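\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Terms}{\mathcal{T}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\pv}[1]{\langle #1\rangle}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\hgt}{\mathit{height}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\lin}{\mathit{lin}}
\newcommand{\Sat}{\mathrm{SAT}}
\newcommand{\napprox}{\not\approx}

\title{On the Exact Complexity of Emptiness for Deterministic\\
Reduction Automata and Their Extension with Constraints}
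\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Questions about ground instances of constrained terms lead to intersection emptiness problems for deterministic constrained tree automata, which are undecidable in general. The classical decidable case is that of deterministic reduction automata, which test disequalities of subterms freely and equalities boundedly often along each path. The classical upper bound for this case is a tower of several exponentials. This paper shows that emptiness and finiteness for these automata are coNEXPTIME-complete. The upper bounds also hold for Boolean combinations. For emptiness, leaves may carry values from any structure whose quantifier-free satisfiability problem is in NP, provided that constraints on values below the direct arguments are also tested boundedly often along each path. The same method shows that the first-order theory of encompassment, with equality and regular predicates but no function symbols, is EXPTIME-complete.
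\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}

Inductive theorem proving for constrained rewrite systems has to check whether all ground instances of a constrained term can be rewritten. Nishida, Sakai, and Nakano~\cite{NSN13} approach this question through \emph{constrained tree automata} (CTAs). They construct deterministic and complete CTAs for sets of ground instances, which leaves an intersection emptiness problem. Since that problem is undecidable in general, they use a sufficient condition and ask for better ways of detecting inaccessible states. The later procedures in~\cite{Kop17,NKN25} avoid automata and assume left-linearity.

For syntactic constraints, the standard decidable class consists of the deterministic \emph{reduction automata} of Dauchet, Caron, and Coquid\'e~\cite{DCC95}, who used them to decide the first-order theory of encompassment. Equality tests between brothers can be added without restriction~\cite{CCCDJ94}, but determinism cannot be dropped~\cite{JRV08}. The resulting upper bound for emptiness is a tower of several exponentials (see~\cite[Section~4.4]{TATA}). Exponential time is known to suffice when only disequalities are tested~\cite{CJ03}, and when equalities come only from the copying performed by a tree homomorphism~\cite{CGGR16}. Neither result allows one equality test to start in the middle of another, as reduction automata do. To our knowledge, the exact complexity for deterministic reduction automata has remained open.

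This paper settles it, for a class of CTAs that contains the automata of~\cite{DCC95,CCCDJ94} and also admits interpreted constraints on data values, which are represented as constants. We call them \emph{constrained reduction automata} (CRAs). We prove the following.
\begin{itemize}
\item A non-empty Boolean combination of languages of deterministic CRAs contains a term with at most exponentially many distinct subterms. Emptiness of such combinations is decidable exactly when quantifier-free satisfiability in the underlying structure is, and it is in coNEXPTIME when the latter is in NP (Theorem~\ref{th:upper}).
\item Emptiness and finiteness of deterministic reduction automata are coNEXPTIME-complete, even for a single complete automaton over a fixed signature (Theorem~\ref{th:complete}).
\item The first-order theory of encompassment, with equality and regular predicates but without function symbols or values, is EXPTIME-complete (Theorem~\ref{th:enc}). Thus the whole theory is no harder than ground reducibility.
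\end{itemize}
In Section~\ref{sec:grammar}, we bound derivations in tree grammars with copying and disequality guards. In Section~\ref{sec:emptiness}, we cut runs of automata into productions of such a grammar, and prove the matching lower bound. Section~\ref{sec:enc} treats encompassment.

%------------------------------------------------------------------------------
\section{Preliminaries}

In this section, we fix notation for terms~\cite{TATA} and CTAs~\cite{NSN13}, and introduce CRAs.

We write $\Pos(t)$ for the set of positions of a term $t$, $t|_\pi$ for its subterm at $\pi$, $|t|$ for its number of positions, and $\hgt(t)$ for the greatest length of a position. A \emph{subterm} is always a term, not an occurrence. Hence the number of distinct subterms of $t$ is the number of nodes of its minimal directed acyclic graph (DAG).

Let $\cF$ be a finite signature. Let $\cS$ be a structure with universe $A$, function symbols $\cG$, and predicate symbols $\cP$, including equality. Elements of $A$ are called \emph{values}, and automata run on the set $\Terms(\cF\cup A)$ of ground terms in which values are constants. This is the convention of~\cite{KN13}. It differs from~\cite{NSN13}, where automata also run inside terms over $\cG$; here $\cG$ occurs only in constraints. By $\Sat(\cS)$ we denote the satisfiability problem for finite conjunctions of literals in $\cS$. It is in NP for linear integer arithmetic, for instance. We also consider the \emph{value-free} case, where there is no structure and automata run on $\Terms(\cF)$.

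There are two kinds of atoms, evaluated on a ground term $t$:
\begin{itemize}
\item an \emph{equality} $\pi\approx\pi'$ holds if $\pi,\pi'\in\Pos(t)$ and $t|_\pi=t|_{\pi'}$, and
\item a \emph{theory atom} is an atomic formula over $\cG$, $\cP$, and variables $\pv{\pi}$ indexed by positions. It holds if $t|_\pi$ exists and is a value for each of its variables $\pv{\pi}$, and these values satisfy it in $\cS$.
\end{itemize}
A negated atom holds when the atom does not. A negated equality is written $\pi\napprox\pi'$ and called a \emph{disequality}. A \emph{constraint} is built from literals, $\top$, and $\bot$ by $\wedge$ and $\vee$. Negations of constraints are pushed down to the atoms.

\begin{definition}
A \emph{CTA} $\cA=(Q,Q_f,\Delta)$ has finitely many states $Q$, final states $Q_f\subseteq Q$, and finitely many rules of the forms $f(q_1,\ldots,q_l)\xrightarrow{\phi}q$ and $\square\xrightarrow{\phi}q$. By the first, a term $f(t_1,\ldots,t_l)$ satisfying $\phi$ \emph{reaches} $q$ if each $t_i$ reaches $q_i$. By the second, every value satisfying $\phi$ reaches $q$. The language $L(\cA)$ consists of the terms that reach a final state. We call $\cA$ \emph{deterministic} if no term reaches two states, and \emph{complete} if every term reaches some state.
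\end{definition}

\begin{definition}
A literal is \emph{deep} if it is not a disequality and mentions a position of length at least two. A CTA is a \emph{CRA} if there is a map $\rank:Q\to\mathbb{N}$ such that every rule $f(q_1,\ldots,q_l)\xrightarrow{\phi}q$ satisfies $\rank(q)\ge\rank(q_i)$ for all $i$, with strict inequalities if $\phi$ contains a deep literal.
\end{definition}

Reduction automata are value-free and have an ordering on states that every rule respects, strictly if the rule contains an equality. They are therefore CRAs, also when equalities between brothers are exempted as in~\cite{CCCDJ94}. We may always assume that ranks are less than $|Q|$. In decision problems, $\cS$ is fixed, $\cF$ is part of the input with arities in unary, and determinism is an assumption on the input.

\begin{example}\label{ex:list}
Over the integers, consider the rules
\[
\begin{array}{lll}
\square\to q_v, & \mathsf{iv}(q_v,q_v)\xrightarrow{\pv{1}\le\pv{2}}q_e, & \mathsf{nil}\to q_0,\\[3pt]
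\mathsf{cons}(q_e,q_0)\xrightarrow{1\,\napprox\,2.1}q_0,\quad &
\mathsf{cons}(q_e,q_0)\xrightarrow{1\,\approx\,2.1}q_1,\quad &
\mathsf{cons}(q_e,q_1)\to q_1.
\end{array}
\]
They form a deterministic CRA in which $q_1$ has rank $1$ and the other states have rank $0$. The terms reaching $q_1$ are the lists of non-empty intervals that contain an instance of $\mathsf{cons}(x,\mathsf{cons}(x,y))$.
\end{example}

\begin{example}\label{ex:instances}
Let $\ell$ be a possibly non-linear, non-variable term over $\cF$, and let $\phi$ be a quantifier-free formula on its variables. A ground instance of the constrained term $\ell_{[\phi]}$ must replace the variables of $\phi$ by values satisfying $\phi$. Let $\lin(\ell)$ be $\ell$ with its variable occurrences renamed apart, and let $\pi_x$ be a shortest position of $x$ in $\ell$. Let $\chi$ be the conjunction of the equalities between distinct positions of the same variable, the atoms $\pv{\pi_x}=\pv{\pi_x}$ for $x$ in $\phi$, and $\phi$ with each $x$ replaced by $\pv{\pi_x}$. The ground instances of $\ell_{[\phi]}$ are those of $\lin(\ell)$ that satisfy $\chi$.

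A deterministic automaton without constraints can record which subterms of $\lin(\ell)$ match its input. After adding a new root symbol, one test at the root gives a deterministic CRA for the ground instances of $\ell_{[\phi]}$. If every variable of $\phi$ occurs as a direct argument of $\ell$, then $\neg\chi$ has no deep literal. In that case a deterministic CRA also recognizes the terms that \emph{contain} an instance: at each match of $\lin(\ell)$, it continues if $\neg\chi$ holds and enters an absorbing state of rank $1$ if $\chi$ holds.
\end{example}

%------------------------------------------------------------------------------
\section{Bounding Derivations with Disequality Guards}
\label{sec:grammar}

This section studies grammars over an arbitrary finite signature. They are a variant of the automata with homomorphism equalities and disequality constraints of~\cite{GG13,CGGR16}.

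\begin{definition}
A \emph{guarded grammar} has a finite set $Q$ of nonterminals and finitely many productions $q\to u\,[\Gamma]$. Here $u$ is a non-variable term, possibly non-linear, each variable $x$ of $u$ carries a nonterminal $q_x$, and $\Gamma$ is a finite set of disequalities, called \emph{guards}. The languages $L(q)$ are the least sets such that $u\sigma\in L(q)$ whenever $x\sigma\in L(q_x)$ for all variables $x$ of $u$ and $u\sigma$ satisfies $\Gamma$.

For $c,r\ge1$, the grammar is \emph{$(c,r)$-bounded} if there is a set $P$ of at most $r$ non-empty positions, closed under non-empty suffixes, such that for each production
\begin{itemize}
\item $|\Gamma|\le c$, and
\item if a position in $\Gamma$ has the form $\gamma.p$, where $\gamma$ is a variable position of $u$ and $p\ne\varepsilon$, then $p\in P$.
\end{itemize}
\end{definition}

Note that positions in $P$ have length at most $r$. A \emph{derivation} is a tree whose nodes $\nu$ carry a nonterminal $q_\nu$, a term $t_\nu\in L(q_\nu)$, and the production that yields $t_\nu$. A node has one child for each variable of its production, however often that variable occurs. For the rest of the section we fix a $(c,r)$-bounded grammar and put
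\[
m=cr,\qquad B=(m+1)^{2r},\qquad D=c(r+1)(2|Q|B+1),\qquad M=9D,
\]
\[
N=54\,|Q|^2(cr+1)^{4r+1}\ \ge\ |Q|MB.
\]
We will bound derivations in terms of $N$. What matters is that $N$ does not depend on the number or the size of the productions, and that $c$ does not occur in the exponent.

The general plan comes from~\cite{CJ03,CGGR16}: take a minimal term, divide the tests above a node into close and remote ones, and show that many possible replacements at one node yield many at a higher node. Our productions will be exponentially large, so the running times stated there do not give what we need, and we give an independent proof. It rests on a growth lemma for contexts and a dimension bound for close tests.

A \emph{context} is a term $K$ whose only variable is $z$, occurring at least once. We write $K[t]$ for the result of replacing every $z$ by $t$, $KK'$ for $K[K']$, and $KX$ for $\{K[t]\mid t\in X\}$. Let $\dep(K)$ be the least length of a position of $z$. The map $t\mapsto K[t]$ is injective, $\dep(KK')=\dep(K)+\dep(K')$, and the ground subterms of $KK'$ are those of $K$ together with those of $K'$.

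\begin{lemma}\label{lem:unif}
\begin{enumerate}
\item Let $U\ne V$ be terms with no variable other than $z$. At most one ground term $t$ satisfies $U[t]=V[t]$, and such a term is a subterm of $U$ or $V$.
\item If contexts $K,K'$ with $\dep(K)\le\dep(K')$ have two common ground instances, then $K'=KU$ for some context $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a topmost position at which $U$ and $V$ carry different symbols. If $U[t]=V[t]$, one of the two subterms there is $z$ and the other is a term $g\ne z$ with $t=g[t]$. Then $g$ is ground and $t=g$.

(2) Rename the variable of $K'$ to $z'$, and take an idempotent most general unifier that introduces no new variable. It is not the identity. It does not bind both variables, since then there would be only one common instance. Hence $K'=KU$ or $K=K'U$ for a context $U$. In the second case $\dep(U)=0$, so $K=K'$.
\end{proof}

\begin{lemma}\label{lem:growth}
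Let $K_1,K_2,K_3$ be contexts with $\dep(K_1)<\dep(K_2)<\dep(K_3)$. Suppose that some ground subterm $g$ of $K_3$ is not a subterm of $K_2$. Then every finite set $X$ of ground terms satisfies
\[
|K_1X\cup K_2X\cup K_3X|\ \ge\ |X|+\frac{|X|-1}{4}.
\]
\end{lemma}
\begin{proof}
Let the union have $|X|+\delta$ elements, and suppose that $|X|-4\delta\ge2$. Each $K_iX$ misses exactly $\delta$ elements of the union. So $|K_1X\setminus K_iX|\le\delta$ and $|K_1X\cap K_iX|\ge2$. Lemma~\ref{lem:unif}(2) gives $K_2=K_1U$ and $K_3=K_1V$, where $\dep(U)\ge1$. By injectivity, $|X\setminus UX|\le\delta$ and $|X\setminus VX|\le\delta$. Therefore
\[
|X\setminus UVX|\le|X\setminus UX|+|UX\setminus UVX|\le2\delta,
\]
and likewise $|X\setminus VUX|\le2\delta$. Thus $UV$ and $VU$ have two common instances. As $\dep(UV)=\dep(VU)$, Lemma~\ref{lem:unif}(2) yields $UV=VU$.

The term $g$ is a subterm of neither $K_1$ nor $U$, so it is a subterm of $V$. Choose $j>\hgt(V)$. Then $g$ has an occurrence in $VU^j=U^jV$ that uses only positions of length less than $j$. On these positions $U^jV$ agrees with $U^j$. Hence $g$ is a subterm of $U^j$, and so of $U$, a contradiction.
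\end{proof}

\begin{example}
The hypothesis on $g$ is needed. For $K_i=\mathsf{s}^i(z)$ and $X=\{\mathsf{0},\mathsf{s}(\mathsf{0}),\ldots,\mathsf{s}^j(\mathsf{0})\}$, the union has only $|X|+2$ elements.
\end{example}

Next, we consider tests that look inside a replaced term. A \emph{probe} is a condition on a ground term $t$ of one of the following forms, where $p,p'\in P$ and $g$ is ground:
\[
\text{$t$ satisfies $p\napprox p'$};\qquad\qquad p\notin\Pos(t)\ \text{ or }\ t|_p\ne g.
\]
The next proof uses the triangularity argument familiar from skew versions of Bollob\'as' theorem~\cite{Fra82}.

\begin{lemma}\label{lem:count}
Let $(t_1,\Phi_1),\ldots,(t_l,\Phi_l)$ be a sequence in which each $\Phi_i$ is a set of at most $m$ probes satisfied by $t_i$. Suppose that, for each $i$, fewer than $h$ indices $j<i$ are such that $t_j$ satisfies $\Phi_i$. Then $l\le hB$.
\end{lemma}
\begin{proof}
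Colour the indices greedily with $h$ colours so that $j<i$ have different colours whenever $t_j$ satisfies $\Phi_i$. Give distinct positive integer codes to the ground terms. To $t_j$ associate a point $a_j$ with coordinates $\xi_p,\eta_p$ for $p\in P$. If $p\in\Pos(t_j)$, both coordinates are the code of $t_j|_p$. Otherwise $\xi_p=-1$ and $\eta_p=-2$.

Represent the two forms of probes by $\xi_p-\eta_{p'}$ and $\xi_p-\mathit{code}(g)$, and let $F_i$ be the product of the polynomials representing $\Phi_i$. Then $F_i(a_j)\ne0$ iff $t_j$ satisfies $\Phi_i$. Within one colour, the matrix $(F_i(a_j))$ is triangular with non-zero diagonal, so the $F_i$ are linearly independent over $\mathbb{Q}$. They have at most $2r$ variables and degree at most $m$, so there are at most $B$ of them.
\end{proof}

Now we describe what happens when the term at a node is replaced.

\begin{definition}
Let $\nu=\nu_0,\nu_1,\ldots$ be the path from a node of a derivation to the root. For $j\ge1$, obtain the context $C_j$ from the right-hand side used at $\nu_j$ by replacing the variable of the child $\nu_{j-1}$ by $z$, and the other variables by their terms. Put $K_j=C_j\cdots C_1$, so that $t_{\nu_j}=K_j[t_\nu]$ and $\dep(K_j)\ge j$.

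Each guard $\alpha\napprox\beta$ at $\nu_j$ is a \emph{test for $\nu$ at level $j$}. A ground term $t$ \emph{passes} it if $K_j[t]$ satisfies the guard. The test is \emph{close} if $\alpha$ or $\beta$ properly extends a position of $z$ in $K_j$, and \emph{remote} otherwise.
\end{definition}

The term $t_\nu$ passes all tests. If $t\in L(q_\nu)$ passes the tests at levels up to $j$, then $K_i[t]\in L(q_{\nu_i})$ for all $i\le j$.

\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item Close tests have level at most $r$. Passing all of them is equivalent to satisfying a set $\Phi_\nu$ of at most $m$ probes.
\item At most one term fails a given remote test at level $j$, and such a term is a ground subterm of $K_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose that $\alpha=\gamma_j\cdots\gamma_1.p$, where $\gamma_i$ is a position of $z$ in $C_i$ and $p\ne\varepsilon$. Then $\gamma_{j-1}\cdots\gamma_1.p\in P$, so $j\le r$ and $p\in P$. In particular, there are at most $cr$ close tests. If $\beta$ also properly extends a position of $z$, the test is a probe of the first form. If $K_j|_\beta$ exists and is ground, it is a probe of the second form. In the remaining cases $K_j[t]|_\beta$ is undefined or contains $t$, so every term passes.

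(2) If a term fails, then $\alpha,\beta\in\Pos(K_j)$. Since $t_\nu$ passes, $K_j|_\alpha\ne K_j|_\beta$. Now apply Lemma~\ref{lem:unif}(1).
\end{proof}

Call a strict partial order $\prec$ on ground terms \emph{admissible} if
\begin{itemize}
\item $t\prec t'$ implies $K[t]\prec K[t']$ for every context $K$, and
\item either every term is greater than all its proper subterms, or every term is smaller than all its proper subterms.
\end{itemize}
An \emph{alternative} for $\nu$ is a term $t\in L(q_\nu)$ with $t\prec t_\nu$ that satisfies $\Phi_\nu$.

The idea of the next lemma is as follows. On the way to the root, alternatives are lost only by failing remote tests. But such a failure exhibits a large ground subterm of the context, and then Lemma~\ref{lem:growth} produces more alternatives than were lost.

\begin{lemma}\label{lem:alt}
Let $\prec$ be admissible and let $t_0$ be $\prec$-minimal in $L(q_0)$. In any derivation of $t_0$ from $q_0$, every node has fewer than $M$ alternatives.
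\end{lemma}
\begin{proof}
Otherwise, choose a node $\nu$ with at least $M$ alternatives that is as near to the root as possible. Let $X_0$ consist of $M$ of them. Each $t\in X_0$ fails some test, since otherwise we would obtain a term in $L(q_0)$ smaller than $t_0$. That test is remote.

Call a level \emph{fatal} if some member of $X_0$ fails a test at that level. By Lemma~\ref{lem:tests}(2), at most $c$ members fail at any one level, so there are at least $M/c$ fatal levels. Take the first $(r+1)(2|Q|B+1)$ of them and select every $(r+1)$-th. The selected levels exceed $r$ and differ by at least $r+1$. Let $X$ consist of the members of $X_0$ that pass all tests up to and including the last selected level. Then $|X|\ge M-D$.

More than $2B$ nodes at selected levels carry the same nonterminal. They lie on one path, so their terms form a $\prec$-chain. List them in increasing order and apply Lemma~\ref{lem:count} with $h=2$. We obtain selected levels $a<b<d$ and a node $\mu\in\{\nu_a,\nu_d\}$ such that, for each $i\in\{a,b,d\}$,
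\[
q_{\nu_i}=q_\mu,\qquad t_{\nu_i}\preceq t_\mu,\qquad \text{$t_{\nu_i}$ satisfies $\Phi_\mu$}.
\]
For these $i$ and all $t\in X$, we have $K_i[t]\in L(q_\mu)$ and $K_i[t]\prec t_\mu$. Since $\dep(K_i)>r$, no position in $P$ extends a position of $z$ in $K_i$. Each probe in $\Phi_\mu$ holds for $K_i[t_\nu]$, so by Lemma~\ref{lem:unif}(1) it fails for at most one term $K_i[t]$. Hence all but at most $3m$ members of $K_aX\cup K_bX\cup K_dX$ are alternatives for $\mu$.

As level $d$ is fatal, some term $t$ fails a test for $\nu$ at level $d$. The same guard is a test for $\nu_{d-r-1}$ at level $r+1$. That test is remote, and $g=K_{d-r-1}[t]$ fails it. By Lemma~\ref{lem:tests}(2), $g$ is a ground subterm of $C_d\cdots C_{d-r}$, and so of $K_d$. From $d-r-1\ge b$ we get $|g|\ge|K_b|$. Thus the ground term $g$ is not a subterm of $K_b$.

By Lemma~\ref{lem:growth}, the number of alternatives for $\mu$ is at least
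\[
8D+\frac{8D-1}{4}-3m\ =\ M+D-3m-\frac14\ \ge\ M,
\]
because $D\ge3c(r+1)\ge3m+3$. Since $\mu$ is a proper ancestor of $\nu$, this contradicts the choice of $\nu$.
\end{proof}

Let $\prec_0$ compare ground terms first by size and then lexicographically in prefix notation. It is an admissible well-order.

\begin{proposition}\label{prop:grammar}
Suppose that $L(q_0)\ne\emptyset$.
\begin{enumerate}
\item Some term has a derivation from $q_0$ whose nodes carry at most $N$ different terms.
\item If $L(q_0)$ is finite, some member of maximal height has a derivation from $q_0$ with at most $N$ nodes on each path.
\end{enumerate}
\end{proposition}
\begin{proof}
In the situation of Lemma~\ref{lem:alt}, consider a sequence of nodes whose terms are strictly increasing. By Lemma~\ref{lem:count} with $h=M$, each nonterminal occurs at most $MB$ times in it. So its length is at most $N$.

For (1), apply this to $\prec_0$ and the least member of $L(q_0)$. For (2), let $t\prec t'$ mean that $|t|>|t'|$ and $\hgt(t)\ge\hgt(t')$. This order is admissible. A member of maximal height, and of maximal size among those, is $\prec$-minimal. The terms on any path of its derivation form a chain.
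\end{proof}

%------------------------------------------------------------------------------
\section{Deciding Intersection Emptiness}
\label{sec:emptiness}

This section turns runs into guarded grammars and derives the complexity bounds. We say that a CTA has \emph{span at most $n$}, where $n\ge2$, if all arities are at most $n$ and $\sum_\pi(|\pi|+1)\le n$. The sum ranges over the distinct positions in its constraints, so the span does not count states or rules.

\begin{definition}
A \emph{uniform run} on $t$ assigns to each subterm $v$ of $t$ a rule $\rho(v)$, with target $q_v$, whose constraint holds in $v$. Its left-hand side must be $f(q_{v_1},\ldots,q_{v_l})$ if $v=f(v_1,\ldots,v_l)$, and $\square$ if $v$ is a value. The run is \emph{accepting} if $q_t$ is final.

For a subterm $u$ that is not a value, the \emph{cluster} $I(u)$ is the least set such that
\begin{itemize}
\item $u\in I(u)$, and
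\item if $v\in I(u)$, $\pi$ is a proper prefix of a position in a deep literal of $\rho(v)$, and $v|_\pi$ exists and is not a value, then $v|_\pi\in I(u)$.
\end{itemize}
The run has \emph{width at most $w$}, where $w\ge1$, if every cluster has at most $w$ elements.
\end{definition}

\begin{lemma}\label{lem:width}
In a deterministic CRA of span at most $n$ and with ranks at most $k$, every accepted term has an accepting uniform run of width at most $(n+1)^k$.
\end{lemma}
\begin{proof}
Each subterm reaches exactly one state. Choosing a rule by which it does so gives a uniform run. Each member of a cluster adds at most $n$ others, whose states have strictly smaller rank. Hence a cluster has at most $1+n+\cdots+n^k\le(n+1)^k$ members.
\end{proof}

Next, we make each cluster into one production. Its shape will enforce all literals except the disequalities.

\begin{definition}\label{def:prod}
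Given a cluster $I(u)$, define $\hat v$ for subterms $v$ of $u$ as follows:
\begin{itemize}
\item $\hat v=f(\hat v_1,\ldots,\hat v_l)$ if $v=f(v_1,\ldots,v_l)\in I(u)$,
\item $\hat v=v$ if $v$ is a value, and
\item otherwise, $\hat v$ is a variable $x_v$ with nonterminal $q_v$.
\end{itemize}
For each $v\in I(u)$, choose one position $\alpha_v$ of $\hat v$ in $\hat u$. The \emph{production of $u$} is $q_u\to\hat u\,[\Gamma]$, where $\Gamma$ contains $\alpha_v.\pi\napprox\alpha_v.\pi'$ for each $v\in I(u)$ and each disequality $\pi\napprox\pi'$ of $\rho(v)$ that holds in $v$.
\end{definition}

The position $\alpha_v$ exists because each member of the cluster is reached from $u$ through members of the cluster.

\begin{example}
In Example~\ref{ex:list}, let $v=\mathsf{iv}(0,1)$ and $u=\mathsf{cons}(v,\mathsf{cons}(v,\mathsf{nil}))$. Then $I(u)=\{u,\mathsf{cons}(v,\mathsf{nil})\}$, and the production of $u$ is
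\[
q_1\to\mathsf{cons}(x_v,\mathsf{cons}(x_v,x_{\mathsf{nil}}))\ [\,2.1\napprox2.2.1\,].
\]
\end{example}

\begin{proposition}\label{prop:small}
Let $\cA$ be a CTA with states $Q$ and span at most $n$, and let $t$ have an accepting uniform run of width at most $w$. Put $N=54|Q|^2(wn^3+1)^{4n+1}$.
\begin{enumerate}
\item $\cA$ accepts a term with at most $(n+1)wN$ distinct subterms.
\item If the heights of the terms in $L(\cA)$ are bounded, then $\hgt(t)\le wN$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $t$ is not a value. Take the grammar consisting of the productions of all non-value subterms of $t$. Its signature is finite. If $\alpha_v.\pi$ properly extends a variable position of $\hat u$, the remainder is a suffix of $\pi$. So the grammar is $(wn^2,n)$-bounded, with $P$ the set of non-empty suffixes of positions in constraints. By induction on size, each non-value subterm $u$ belongs to $L(q_u)$.

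We claim that every member of $L(q)$ reaches $q$ in $\cA$. Note that no member of $L(q)$ is a value. Arguing by induction on derivations, consider a term $\hat u\sigma$ that satisfies the guards and in which each $x_v\sigma$ reaches $q_v$. Let $v\in I(u)$. Every literal of $\rho(v)$ that holds in $v$ also holds in $\hat v\sigma$, for the following reasons.
\begin{itemize}
\item Disequalities are enforced by the guards.
\item If $\pi$ occurs in any other literal, deep or not, then all non-value subterms of $v$ at proper prefixes of $\pi$ belong to $I(u)$. So a true equality $\pi\approx\pi'$ gives $\hat v|_\pi=\hat v|_{\pi'}$.
\item For the same reason, and since no variable is replaced by a value, a position in a theory literal leads to a value in $\hat v\sigma$ iff it does so in $v$, and then to the same value.
\end{itemize}
Constraints are monotone in their literals, so the constraint of $\rho(v)$ holds in $\hat v\sigma$. Induction on $|v|$ shows that $\hat v\sigma$ reaches $q_v$, which proves the claim. In particular, $t\in L(q_t)\subseteq L(\cA)$.

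For (1), take the derivation given by Proposition~\ref{prop:grammar}(1) and pick one node for each of its at most $N$ terms. At each picked node, collect the at most $w$ terms $\hat v\sigma$ with $v$ in the cluster. The collection contains the derived term and is closed under taking non-value arguments. So there are at most $wN$ non-value subterms, and at most $nwN$ values.

For (2), $L(q_t)$ has bounded height over a finite signature, so it is finite. Every right-hand side has height at most $w$. By Proposition~\ref{prop:grammar}(2), all members of $L(q_t)$ have height at most $wN$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $L$ be given as a Boolean combination of the languages of finitely many deterministic CRAs over $\cS$, and let $e$ be the size of this description.
\begin{enumerate}
\item If $L\ne\emptyset$, then $L$ contains a term with $2^{O(e^2\log e)}$ distinct subterms.
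\item Emptiness of such languages is decidable iff $\Sat(\cS)$ is decidable. In that case it is also decidable whether $L$ has bounded height.
\item Both problems are in coNEXPTIME if $\Sat(\cS)$ is in NP, and in the value-free case.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Complete each automaton with a sink state of a new highest rank. For each left-hand side over the old states, including $\square$, add a rule to the sink whose constraint says that no old rule with that left-hand side applies. Left-hand sides containing the sink lead to the sink unconditionally. The result is a deterministic and complete CRA.

Form the product, conjoining constraints and adding ranks, and choose its final states according to the Boolean combination. This is a deterministic CRA for $L$ with $2^{O(e)}$ states, span $n=O(e)$, and ranks at most $e$. Apply Lemma~\ref{lem:width} and Proposition~\ref{prop:small}(1) with $w=(n+1)^e$.

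(2), (3) To certify $L\ne\emptyset$, guess a rooted DAG within the bound of (1). Its nodes are labelled by symbols of $\cF$ or are leaves labelled by distinct unknowns $y_1,y_2,\ldots$, which stand for pairwise different values. Require that no two nodes have the same label and the same list of successors. Equality of subterms is then identity of nodes.

For each node and each theory atom whose positions all lead to unknowns, guess the truth value of the atom. The other theory atoms are false at that node. Compute the states of the given automata bottom-up and check the Boolean combination at the root. Finally, check that the guessed literals and the disequations $y_i\ne y_j$ for $i\ne j$ are jointly satisfiable in $\cS$. Some guess succeeds iff $L\ne\emptyset$. The procedure takes exponential time, apart from one instance of $\Sat(\cS)$ of exponential size. This gives the upper bounds for emptiness.

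By Proposition~\ref{prop:small}(2), $L$ has unbounded height iff it contains a term of height greater than $H=wN$. Such terms are recognized by the product with a deterministic unconstrained automaton that counts the height up to $H+1$. This multiplies the number of states by $H+2=2^{O(e^2\log e)}$ and changes neither span nor ranks. So if such a term exists, there is one with $2^{O(e^2\log e)}$ distinct subterms. We use the same procedure with this bound and also check the height.

Conversely, a conjunction $\phi$ of literals in variables $\pv{1},\ldots,\pv{l}$ is satisfiable iff some term reaches $q'$ under the rules $\square\to q$ and $f(q,\ldots,q)\xrightarrow{\phi}q'$.
\end{proof}

The theorem covers intersection emptiness, inclusion, and equivalence. Taking a single final state, it also decides which states of a product are accessible. Finally, we show that the complexity bound is exact.

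\begin{theorem}\label{th:complete}
Emptiness and finiteness of deterministic reduction automata are coNEXPTIME-complete. Hardness holds for complete automata over a fixed signature whose constraints mention only positions of length two.
\end{theorem}
\begin{proof}
Without values, finiteness is the same as bounded height, so Theorem~\ref{th:upper} gives the upper bounds.

We reduce from the following standard NEXPTIME-complete problem (see~\cite{vEB97} and~\cite[Chapter~20]{Pap94}). The input is a finite set of tiles with coloured north, east, south, and west edges, a tile $\tau_0$, and a number $k\ge1$ in unary. The question is whether the $2^k\times2^k$ square can be tiled with matching adjacent edges and $\tau_0$ in the north-west corner.

We use the signature $\{\mathsf{0}/0,\mathsf{s}/1,\mathsf{b}/2,\mathsf{f}/8\}$. Colour $i\in\{0,\ldots,h\}$ is coded by $\mathsf{s}^i(\mathsf{0})$. A border of length $2^j$ is coded by the complete $\mathsf{b}$-tree with its colours as leaves, read from west to east or from north to south. A tiled square is coded by an $\mathsf{f}$-term. Arguments $1$ to $4$ code its NW, NE, SW, and SE quarters, and are all $\mathsf{0}$ for a single tile. Arguments $5$ to $8$ code its north, east, south, and west borders.

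The states are $c_0,\ldots,c_h$, $q_{\mathsf b}$, and $q_j^0,q_j^1$ for $0\le j\le k$. The only final state is $q_k^1$. The rules are
\begin{itemize}
\item $\mathsf{0}\to c_0$, and $\mathsf{s}(c_i)\to c_{i+1}$ for $i<h$,
\item $\mathsf{b}(q,q')\to q_{\mathsf b}$ for $q,q'\in\{c_0,\ldots,c_h,q_{\mathsf b}\}$,
\item $\mathsf{f}(c_0,c_0,c_0,c_0,c_{i_1},c_{i_2},c_{i_3},c_{i_4})\to q_0^a$ for each tile $(i_1,i_2,i_3,i_4)$, where $a=1$ iff the tile is $\tau_0$,
\item $\mathsf{f}(q_j^{a_1},q_j^{a_2},q_j^{a_3},q_j^{a_4},q_{\mathsf b},q_{\mathsf b},q_{\mathsf b},q_{\mathsf b})\xrightarrow{\phi}q_{j+1}^{a_1}$ for $j<k$ and $a_1,\ldots,a_4\in\{0,1\}$, and
\item $\mathsf{s}(q_k^1)\to q_k^1$,
\end{itemize}
where $\phi$ is the conjunction of
\[
\begin{array}{llll}
1.6\approx2.8, & 3.6\approx4.8, & 1.7\approx3.5, & 2.7\approx4.5,\\
5.1\approx1.5, & 5.2\approx2.5, & 6.1\approx2.6, & 6.2\approx4.6,\\
7.1\approx3.7, & 7.2\approx4.7, & 8.1\approx1.8, & 8.2\approx3.8.
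\end{array}
\]
The first row says that the quarters match. The other rows assemble the outer borders. By induction on $j$, the $\mathsf{f}$-terms reaching $q_j^a$ are exactly the codes of valid tilings of the $2^j\times2^j$ square, with $a$ recording whether the north-west tile is $\tau_0$. So the language is empty if no required tiling exists, and is infinite otherwise, by the last rule.

No two rules have the same left-hand side. Every rule respects the ordering
\[
c_0<\cdots<c_h<q_{\mathsf b}<q_0^0<q_0^1<\cdots<q_k^0<q_k^1,
\]
and the rules with equalities do so strictly. Thus we have a deterministic reduction automaton. Completing it with a greatest sink state, as above, takes polynomial time because the signature is fixed.
\end{proof}

%------------------------------------------------------------------------------
\section{Deciding the Encompassment Theory}
\label{sec:enc}

The lower bound uses clusters of exponential size. This section shows that, without values, clusters of polynomial size can be handled in deterministic exponential time. We write $\|\cA\|$ for the size of $\cA$.

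\begin{lemma}\label{lem:algo}
There is a deterministic algorithm that takes a value-free CTA $\cA$ of span at most $n$ and a number $w$, and runs in time $2^{\mathrm{poly}(w,n,\log\|\cA\|)}$. It answers yes if some term has an accepting uniform run of width at most $w$, and no if $L(\cA)=\emptyset$.
\end{lemma}
\begin{proof}
Enumerate the rooted DAGs with at most $w$ non-variable nodes, labelled as follows. Each variable leaf carries a state. Each other node carries a rule and a set of its literals whose truth suffices for its constraint. States must agree along edges, and the two paths of each chosen equality must end at the same node. Such a DAG gives a production: unfold it, and turn the chosen disequalities into guards as in Definition~\ref{def:prod}.

The resulting grammar has $2^{\mathrm{poly}(w,n,\log\|\cA\|)}$ productions, each with at most $wn$ variables, and is $(wn^2,n)$-bounded. As in Proposition~\ref{prop:small}, all members of $L(q)$ reach $q$, and every term with a uniform run of width at most $w$ ending in $q$ lies in $L(q)$. It remains to decide which $L(q)$ are empty. We use $m,B,M,N$ from Section~\ref{sec:grammar}.

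By induction along $\prec_0$, say that $t$ is \emph{kept for $q$} if
\begin{enumerate}
\item[(a)] a production for $q$ yields $t$ from terms kept for the nonterminals of its variables, and
\item[(b)] some set of at most $m$ probes is satisfied by $t$ and by fewer than $M$ smaller terms kept for $q$.
\end{enumerate}
By Lemma~\ref{lem:count}, at most $MB$ terms are kept for each $q$, so there are at most $N$ kept pairs $(t,q)$. Suppose that $L(q)\ne\emptyset$ and take a derivation of its least member. Then each $t_\nu$ is kept for $q_\nu$: (a) follows by induction, and (b) holds for $\Phi_\nu$ by Lemma~\ref{lem:alt}. Hence $L(q)\ne\emptyset$ iff some term is kept for $q$.

We list the kept pairs in increasing order of their terms. In each round, form all candidates under (a) from the current list, and add a least new candidate that satisfies (b) with respect to that list. Stop if there is none. This is correct because (a) and (b) depend only on smaller terms. There are at most $N+1$ rounds, with at most $N^{wn}$ candidates per production in each. In (b), a probe of the second form is useful only if its ground term is $t'|_p$ for a listed $t'$. So at most $(n^2+nN+1)^m$ sets need to be tried. We store terms in a shared DAG, with their sizes in binary. Equality and $\prec_0$ are then decidable in time polynomial in the size of the DAG, and the time bound follows.
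\end{proof}

By Lemma~\ref{lem:width}, emptiness of value-free deterministic CRAs is therefore in EXPTIME for each fixed bound on the ranks.

\begin{definition}
Let $\cF$ contain a constant. An \emph{encompassment sentence} is a first-order sentence interpreted in $\Terms(\cF)$ whose atoms have the following forms, where $x$ and $y$ are variables:
\begin{itemize}
\item $x=y$,
\item $\mathit{enc}_\ell(x)$, meaning that some subterm of $x$ is an instance of the possibly non-linear term $\ell$, and
\item $x\in R$, where $R$ is given by a nondeterministic tree automaton without constraints.
\end{itemize}
The variables of $\ell$ are local to the predicate $\mathit{enc}_\ell$.
\end{definition}

\begin{theorem}\label{th:enc}
Deciding the truth of an encompassment sentence over a given signature is EXPTIME-complete.
\end{theorem}
\begin{proof}
A term $\ell$ is ground reducible by rules with left-hand sides $\ell_1,\ldots,\ell_h$ iff the sentence $\forall x\,(\mathit{enc}_\ell(x)\to\bigvee_i\mathit{enc}_{\ell_i}(x))$ is true. Ground reducibility is EXPTIME-hard~\cite{CJ03}.

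For the upper bound, let the sentence have $k\ge1$ quantifiers and use the terms $\ell_1,\ldots,\ell_h$. We may assume that no $\ell_i$ is a variable. The \emph{type} of a ground term is the set of unary predicates of the sentence that it satisfies. As usual for monadic logic with equality, the truth value is unchanged if we retain only $k$ elements of each type that has more. The resulting structure has exponential size, and the sentence can be evaluated in it in exponential time. So it suffices to decide in exponential time, for a type $\tau$ and $1\le j\le k$, whether there are $j$ distinct terms of type $\tau$.

Let $E=\{i\mid\mathit{enc}_{\ell_i}\in\tau\}$, and let $\chi_i$ be the conjunction of the equalities for $\ell_i$, as in Example~\ref{ex:instances}. Take a deterministic complete unconstrained automaton whose state records which subterms of the $\lin(\ell_i)$ match the input and which states of the given automata the input reaches. For a state $q$, let $W(q)$ be the set of $i$ for which $\lin(\ell_i)$ matches.

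We construct a CTA with states $(q,J)$, where $J\subseteq E$, and one further state, which is final. For each rule $f(q_1,\ldots,q_l)\to q$, all $J_1,\ldots,J_l\subseteq E$, and each $J_0\subseteq E\cap W(q)$, it has the rule
\[
f((q_1,J_1),\ldots,(q_l,J_l))\xrightarrow{\phi}(q,J_0\cup\cdots\cup J_l),
\qquad
\phi=\bigwedge_{i\in J_0}\chi_i\ \wedge\bigwedge_{i\in W(q)\setminus E}\neg\chi_i.
\]
A new symbol $\#/j$ leads to the final state if its arguments are pairwise different and each has a state $(q,E)$ with $q$ agreeing with $\tau$ on the regular predicates. This CTA accepts exactly the terms $\#(t_1,\ldots,t_j)$ whose arguments are distinct and of type $\tau$. It has exponential size and polynomial span $n$.

Given an accepted term, choose for each argument $t_a$ and each $i\in E$ one subterm of $t_a$ that is an instance of $\ell_i$. At a subterm $v$, let $J_0$ be the set of indices for which $v$ was chosen. This determines an accepting uniform run. The constraints $\neg\chi_i$ contain only disequalities, so at most $jh$ subterms receive a rule with a deep literal. The width is thus at most $1+jhn$, and Lemma~\ref{lem:algo} decides emptiness in exponential time.
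\end{proof}

%------------------------------------------------------------------------------
\section{Conclusion}

We have shown that emptiness and finiteness of deterministic reduction automata are coNEXPTIME-complete, and that the encompassment theory is EXPTIME-complete. For deterministic CRAs, intersection emptiness and accessibility of states reduce to quantifier-free satisfiability in the underlying structure. Within this class, the sufficient condition used in~\cite{NSN13} can therefore be replaced by a decision procedure whenever $\Sat(\cS)$ is decidable.

Our automata see interpretable subterms only as values. The results do not cover CTAs that both run inside terms over $\cG$ and constrain the values of those terms, because a replacement inside such a term may change its value. Finding comparable bounds in that setting is left open.

%------------------------------------------------------------------------------
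\end{document}
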